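\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand*{\R}{{\mathbb R}}
\newcommand*{\E}{{\mathbb E}}

\begin{document}
\begin{frontmatter}

\title{Oracle Complexity of the Network Utility Maximization Problem with Non-Lipschitz Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Lipschitz utilities, the iteration count of mirror descent does not depend on the size of the network. A dimension-free bound $O(\varepsilon^{-2})$ has also been claimed for H\"older-continuous utilities. We show that no first-order method has such a guarantee, and we find the correct one. Let a concave $\nu$-H\"older utility of $n$ rates, $0<\nu<1$, be given by an oracle on the nonnegative orthant, and let the link constraints be known. With unit H\"older constant and unit radius in the Euclidean norm, the complexity is $\Theta(\varepsilon^{-2/\nu}\log\log(16+n\varepsilon^{2/\nu}))$ for small $\varepsilon$ and $n\ge\varepsilon^{-2/\nu}$. The lower bound holds for randomized methods, and a new deterministic mirror descent attains it. We obtain matching bounds, in the corresponding regime, for nondecreasing utilities with any concave modulus of continuity $\omega$ such that $\omega(t)/t^\nu$ is nondecreasing for some $\nu\in(0,1)$. The complexity is bounded in $n$ only for Lipschitz moduli, and it grows as $\log^* n$ for a modulus of order $t\log(1/t)$. These lower bounds use non-separable utilities. A second example, with exponentially many links, shows that separable H\"older utilities also need $\Omega(\log\log n)$ calls at a fixed accuracy.
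\end{abstract}

\end{frontmatter}

\section{Introduction}

A large communication network has to divide the capacity of its links among a very large number of users. Since the work of \cite{kelly}, this task has been modelled as network utility maximization (NUM), in which a concave utility of the rates is maximized under capacity constraints. At this scale one wants methods whose iteration count does not grow with the network.

The question of this article is how much regularity such a guarantee requires. Lipschitz continuity is enough. But common utilities, such as $\sqrt{x}$, have unbounded slope at zero rate.

For Lipschitz problems, switching subgradient schemes go back to \cite{polyak} and \cite{ny}; see \cite{bayandina} for adaptive versions. Their rate $O(\varepsilon^{-2})$ is optimal. Lower bounds for randomized methods are in \cite{bgp}, and \cite{bullins} treat other geometries. \cite{ivanova} applied such schemes to NUM. They state that $O(\varepsilon^{-2})$ iterations, independently of the dimension, also suffice for H\"older-continuous objectives on the orthant. The same statement appears in \cite{stonyakin}.

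Beyond the Lipschitz class, the standard argument bounds the distance from the solution to a supporting hyperplane \citep{shor,nesterov18,grimmer}. It gives $O(\varepsilon^{-2/\nu})$ iterations for a $\nu$-H\"older function, provided that the H\"older bound holds on a full ball around the solution. Other approaches need an interior point \citep{renegar} or a reference function \citep{lu}. \cite{nesterov24} observed that normalized steps need correction under constraints. Logarithmic utilities, which we do not consider, have specialized methods \citep{criado}.

We determine the complexity when the utility is given only on the orthant. For small $\varepsilon$ and large $n$, the H\"older case costs $\varepsilon^{-2/\nu}\log\log n$ calls, so neither the exponent $2$ nor the independence of $n$ can be achieved. For a general modulus of continuity satisfying a mild growth condition, $\log\log n$ is replaced by the number of iterations of an explicit scalar map. Section~\ref{sec:md} gives the method. Section~\ref{sec:lb} gives the matching lower bound and an example with separable utilities.

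\section{Problem Statement}

A network with $m$ links and $n$ users is described by a routing matrix $C\in\{0,1\}^{m\times n}$ without zero columns and by capacities $b>0$. Let $C_j$ be the $j$-th row and $g_j(x)=\langle C_j,x\rangle-b_j$. The problem is
\begin{equation}\label{eq:num}
U^*=\max_{x\in X}U(x),\qquad X=\{x\in\R^n_+:\ g_j(x)\le0\ \ \forall j\}.
\end{equation}
We assume that a solution $x^*$ with $\|x^*\|\le R$ exists. All norms are Euclidean. We write $x_S$ for the restriction of $x$ to a set $S$ of users, and $x(S)=\sum_{i\in S}x_i$.

Fix $\nu\in(0,1)$. A \emph{modulus} is a continuous concave function $\omega$ on $\R_+$, with $\omega(0)=0$ and positive elsewhere, such that
\begin{equation}\label{eq:reg}
\omega(t)/t^\nu\ \text{ is nondecreasing.}
\end{equation}
Examples are $Mt$, $Mt^\nu$ and, with $\nu=1/2$, $t\ln(e^2+1/t)$. A utility $U:\R^n_+\to\R$ is \emph{admissible} if it is concave, nondecreasing in each rate, and
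\[
|U(x)-U(y)|\le\omega(\|x-y\|)\qquad\forall x,y\in\R^n_+ .
\]
For $\omega(t)=Mt^\nu$ monotonicity is automatic: a concave function that decreases somewhere on a ray decreases at least linearly from there on. As in Section~3 of \cite{ivanova}, $U$ need not be separable.

A method knows $C,b,\omega,R$ and the accuracy $\varepsilon$. At a point $x>0$ it can ask for $U(x)$ and a supergradient $\nabla U(x)$. An $\varepsilon$-solution is a point $x\in X$ with $U(x)\ge U^*-\varepsilon$. Let $\mathcal N$ be the least number of calls with which a randomized method finds an $\varepsilon$-solution with probability at least $1/2$, for every network with $n$ users and every admissible utility.

Define $\delta$ by $\omega(\delta)=\varepsilon$, and put
\[
\sigma(r)=\frac{r\,\omega(\delta/r)}{\omega(\delta)},\qquad r\ge1 .
\]
This is the factor by which the permitted slope $\omega(t)/t$ grows when $t$ shrinks from $\delta$ to $\delta/r$. By concavity and \eqref{eq:reg}, $\sigma$ is nondecreasing and
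\begin{equation}\label{eq:sigma}
1\le\sigma(r)\le r^{1-\nu}.
\end{equation}
Throughout, $n\ge(R/\delta)^2$. The \emph{depth} $D$ is the least $k\ge1$ such that $k$ applications of $\sigma$ take $n\delta^2/R^2$ to a number at most $2$. We will show that $\mathcal N$ has the order $(R/\delta)^2D$ once $R/\delta$ exceeds a constant depending on $\nu$.

In the proofs of Section~\ref{sec:md} and Section~\ref{sec:first} we rescale $x$ and $U$ so that $\delta=\varepsilon=1$. Then $\omega(1)=1$ and $\sigma(r)=r\omega(1/r)$. We make no attempt to optimize constants.

\section{Mirror Descent with Adaptive Thresholds}\label{sec:md}

\subsection{The algorithm}

Put $\kappa=\nu/4$, $\eta=(\kappa^2/100)^{1/\nu}\delta$ and $h=\eta^2/\omega(\eta)$. For $r\ge1$ let
\[
\tau(r)=\min\Bigl\{r^{1/2-\kappa},\ \frac{r\,\omega(\eta/r)}{\omega(\eta)}\Bigr\}.
\]
This function is nondecreasing and $\tau(1)=1$. Each user keeps a dual variable $\theta$ and a threshold $v>0$, and has the rate
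\[
\chi_v(\theta)=
\begin{cases}
\max\{\theta,v\}, & \theta\ge-v,\\
v\,(v/|\theta|)^{1+\kappa}, & \theta<-v.
\end{cases}
\]
Above the threshold this is the Euclidean method. Below it the rate decays only polynomially. A user whose marginal utility is too large for an ordinary step raises the threshold instead. We call this a \emph{jump}.

\begin{algorithm}
\caption{Mirror descent with adaptive thresholds}\label{alg}
\begin{algorithmic}[1]
\State $\theta_i\gets0$ and $v_i\gets R/\sqrt n$ for all $i$
\For{$N$ steps}
\State $x_i\gets\chi_{v_i}(\theta_i)$ for all $i$
\If{$g_j(x)\le2\eta\|\nabla g_j(x)\|$ for all $j$}
\State $\gamma\gets h\nabla U(x)$ \Comment{productive step}
\For{every user $i$}
\If{$2\gamma_i\le\max\{|\theta_i|,v_i\}$}
\State $\theta_i\gets\theta_i+\gamma_i$
\Else \Comment{jump}
\State $v_i\gets4\gamma_i/\tau(2\gamma_i/x_i)^{1+\kappa}$
\EndIf
\EndFor
\Else
\State take $j$ for which the test fails
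\State $\theta\gets\theta-\eta\nabla g_j(x)/\|\nabla g_j(x)\|$
\EndIf
\EndFor
\Ensure the productive point $\bar x$ with the largest utility
\end{algorithmic}
\end{algorithm}

The switching test is that of \cite{ivanova}, and the dual variables are updated as in \cite{nesterov09}. Coordinatewise adaptation is familiar from \cite{duchi}, and mirror maps with a power tail from \cite{audibert}. The jump rule is the new ingredient.

\subsection{Convergence}

Let $F_v(\theta)=\int_{-\infty}^\theta\chi_v(s)\,ds$.

\begin{lem}\label{lem:F}
We have $0\le F_v(\theta)-\theta_+^2/2\le2v^2/\kappa$. Moreover, with $x=\chi_v(\theta)$, the remainder $F_v(\theta+\gamma)-F_v(\theta)-\gamma x$ is at most $\gamma^2$ for every $\gamma$. If $0\le2\gamma\le\max\{|\theta|,v\}$, it is at most $2\gamma\min\{\gamma,x\}$.
\end{lem}

\begin{pf}
The function $\chi_v(s)-s_+$ is nonnegative, and its integral over $\R$ is $(1/\kappa+3/2)v^2\le2v^2/\kappa$. Since $\chi_v$ is $2$-Lipschitz, the remainder is at most $\gamma^2$.

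Let $0\le2\gamma\le\max\{|\theta|,v\}$. If $\theta\ge-v$, then $2\gamma\le x$ and $\chi_v(\theta+\gamma)\le3x/2$. If $\theta<-v$, then $\theta+\gamma\le\theta/2$ and $\chi_v(\theta+\gamma)\le2^{1+\kappa}x\le3x$. In both cases the remainder is at most $2\gamma x$, because $\chi_v$ is nondecreasing.
\end{pf}

The supergradient may be arbitrarily large. The next lemma shows that it is large only where the rates are small. At a productive step, $J$ denotes the set of users who jump and $v_i'$ their new thresholds. Minima of vectors are coordinatewise.

\begin{lem}\label{lem:step}
At every productive step $\gamma\ge0$ and
\[
\langle\gamma,\min\{x,\gamma\}\rangle\le\eta^2,\qquad
\sum_{i\in J}(v_i')^2\le\frac{20\eta^2}{\kappa}.
\]
\end{lem}

\begin{pf}
1) Monotonicity of $U$ gives $\gamma\ge0$. Fix $r\ge1$, and let $z=\min\{x,\gamma/r\}$ and $t=\|z\|$. Since $x-z\ge0$, concavity gives
\begin{equation}\label{eq:z}
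rt^2\le\langle\gamma,z\rangle\le h\bigl(U(x)-U(x-z)\bigr)\le h\,\omega(t).
\end{equation}
If $t>\eta$, the right side is at most $\eta t$, which is impossible. So $t\le\eta$, and $r=1$ gives the first inequality of the lemma.

By \eqref{eq:reg} and \eqref{eq:z}, $r(t/\eta)^{2-\nu}\le1$. Hence $rt\le\eta r^{1-1/(2-\nu)}\le\eta r^{1/2-\kappa}$. If $t\ge\eta/r$, then also
\[
rt\le h\,\omega(t)/t\le\eta\,r\,\omega(\eta/r)/\omega(\eta).
\]
If $t<\eta/r$, then $rt<\eta\le\eta\tau(r)$. In all cases
\begin{equation}\label{eq:level}
\|\min\{rx,\gamma\}\|\le\eta\,\tau(r).
\end{equation}

2) For $i\in J$ put $r_i=2\gamma_i/x_i$. Then $r_i>1$, because $x_i\le\max\{|\theta_i|,v_i\}$. Let $G(y)$ be the sum of $\gamma_i^2$ over those $i\in J$ with $\tau(r_i)\le y$. Applying \eqref{eq:level} with the largest such $r_i$ gives $G(y)\le\eta^2y^2$. Therefore
\[
\sum_{i\in J}(v_i')^2=16(2+2\kappa)\int_1^\infty\frac{G(y)\,dy}{y^{3+2\kappa}}\le\frac{16(1+\kappa)\eta^2}{\kappa},
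\]
and $\kappa\le1/4$ completes the proof.
\end{pf}

\begin{lem}\label{lem:jump}
Every jump at least doubles the threshold. There is $H=O_\nu(D)$ such that, for every user and every $y>0$, at most $H$ jumps of this user satisfy $v<y\le2\gamma$.
\end{lem}

\begin{pf}
1) Consider a jump and put $q=2\gamma/v>1$. Since $|\theta|<2\gamma$, we have $x\ge vq^{-1-\kappa}$, so $2\gamma/x\le q^{2+\kappa}$. Also $(2+\kappa)(1+\kappa)(1/2-\kappa)\le1-\kappa/2$. Hence
\begin{equation}\label{eq:grow}
v'\ge\frac{2qv}{\tau(q^{2+\kappa})^{1+\kappa}}\ge2v\,q^{\kappa/2}.
\end{equation}
This proves the first claim.

2) Call a jump \emph{counted} if $v<y\le2\gamma$. By Lemma~\ref{lem:step}, $v<v'\le1$ at every jump. So a jump counted for some $y>1$ is also counted for $y=1$, and we may assume $y\le1$. The ratio $w=y/v$ never increases, and initially $w\le\sqrt n/R\le n/R^2$.

At a counted jump $1<w\le q$, and the new ratio $w'$ satisfies
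\begin{equation}\label{eq:w}
w'\le\tfrac12w^{1-\kappa/2},\qquad w'\le\eta^{-2}\sigma(w^{6/\kappa})^2 .
\end{equation}
The first bound follows from \eqref{eq:grow}. If $q\ge w^{2/\kappa}$, then \eqref{eq:grow} gives $w'\le1/2$, and the second bound is trivial. Otherwise $w'\le\tau(q^3)^2\le\tau(w^{6/\kappa})^2$, and we use $\tau\le\sigma/\eta$, which follows from $\omega(\eta)\ge\eta$.

3) Choose an integer $l$, depending only on $\nu$, with $(1-\kappa/2)^l\le\kappa/6$ and $2^l\ge\eta^{-2}$. Suppose that $w\le W$, where $W\ge1$. By \eqref{eq:w}, the next $l$, $1$, $l$ and $l$ counted jumps reduce this bound successively to
\[
W^{\kappa/6},\qquad\eta^{-2}\sigma(W)^2,\qquad\sigma(W)^2,\qquad\sigma(W).
\]
So $w\le2$ after $(3l+1)D$ counted jumps. After one more $w\le1$, and no further jump is counted. Take $H=(3l+1)D+1$.
\end{pf}

\begin{thm}\label{th:upper}
Let $U$ be admissible and $n\ge(R/\delta)^2$. There is $A_\nu$, depending only on $\nu$, such that for $N\ge A_\nu(R/\delta)^2D$ Algorithm~\ref{alg} makes a productive step and
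\[
U(\bar x)\ge U^*-\varepsilon/2,\qquad g_j(\bar x)\le2\eta\|\nabla g_j(\bar x)\|\quad\forall j.
\]
This holds for arbitrary convex constraints $g_j$ on $\R^n$. If the algorithm is run with the single constraint $\operatorname{dist}(x,X)\le0$, the projection of $\bar x$ onto $X$ is an $\varepsilon$-solution.
\end{thm}

\begin{pf}
Write $u=x^*$ and $\Phi=\sum_i(F_{v_i}(\theta_i)-\theta_iu_i)$. By Lemma~\ref{lem:F}, initially $\Phi\le2R^2/\kappa$, and always $\Phi\ge-R^2/2$. Suppose that $U(x)<U^*-1/2$ at all productive steps.

1) At a non-productive step, the vector $a=\nabla g_j(x)/\|\nabla g_j(x)\|$ satisfies $\langle a,x-u\rangle>2\eta$. By Lemma~\ref{lem:F}, the change of $\Phi$ is
\[
\Delta\Phi\le-\eta\langle a,x-u\rangle+\eta^2\le-\eta^2 .
\]

2) At a productive step, Lemmas~\ref{lem:F} and~\ref{lem:step} give
\[
\Delta\Phi\le-\sum_{i\notin J}\gamma_i(u_i-x_i)+2\eta^2+\frac{40\eta^2}{\kappa^2}.
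\]
Let $B=\{i\in J:\gamma_i>u_i\}$, and let $u'$ be $u$ with the coordinates in $B$ set to zero. Since $h\omega(t)\le\eta^2+t^2$ for all $t$,
\begin{align*}
h(U^*-U(x))&\le\langle\gamma,u'-x\rangle+h\,\omega(\|u_B\|)\\
&\le\sum_{i\notin J}\gamma_i(u_i-x_i)+\eta^2+\sum_{i\in J}e_i,
\end{align*}
where $e_i=u_i\min\{u_i,\gamma_i\}$. By \eqref{eq:reg}, $\omega(\eta)\le\kappa^2/100$, so $h/2\ge50\eta^2/\kappa^2$. Combining these bounds,
\[
\Delta\Phi\le3\eta^2-\frac{10\eta^2}{\kappa^2}+\sum_{i\in J}e_i\le-\eta^2-\frac{20\eta^2}{\kappa}+\sum_{i\in J}e_i .
\]

3) We add up $e_i$ over the jumps of user $i$. At each of them
\[
e_i\le u_i\min\{u_i,v_i\}+u_i\int_0^{u_i}\mathbf 1\{v_i<y\le2\gamma_i\}\,dy .
\]
By Lemma~\ref{lem:jump}, the second terms add up to at most $Hu_i^2$. The first terms with $v_i<u_i$ add up to at most $2u_i^2$, because the threshold at least doubles each time. A first term with $v_i\ge u_i$ is at most $(v_i')^2$. By Lemma~\ref{lem:step}, terms of this last kind total at most $20\eta^2/\kappa$ per productive step.

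4) Summing over all steps, we obtain
\[
N\eta^2\le(H+3+2/\kappa)R^2 ,
\]
which is false for a suitable $A_\nu$. This proves the first assertion. For the distance constraint, $\operatorname{dist}(\bar x,X)\le2\eta$, so the projection loses at most $\omega(2\eta)\le2\omega(\eta)\le1/2$.
\end{pf}

\section{Lower Bounds}\label{sec:lb}

The lower bounds hold in a more generous model. Queries may be arbitrary points of $\R^n_+$, and the oracle is \emph{local}: it returns the germ of $U$ at the query, and hence all derivatives that exist. The output need not be feasible. A point is \emph{good} if $\|x\|\le3R$ and $U(x)\ge U^*-\varepsilon$.

\subsection{First example}\label{sec:first}

On each link we hide one valuable user inside a chain of nested random groups. Large groups enter the utility with large slopes, but only at tiny rates, which a non-Lipschitz modulus permits. A method has to uncover the groups one at a time.

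The utility is a minimum of affine functions with increasing offsets, as in \cite{ny}. We break ties by random perturbations, following \cite{bgp}, and smooth locally, in the spirit of \cite{gn}.

\begin{thm}\label{th:lower}
There are $\alpha_\nu,P_\nu>0$, depending only on $\nu$, with the following property. Let $n\ge(R/\delta)^2\ge P_\nu$. Then there are a network with $X\subset\{\|x\|\le R\}$ and a distribution of infinitely differentiable admissible utilities such that, for every randomized method making at most $\alpha_\nu(R/\delta)^2D$ calls to a local oracle, the probability that a query or the output is good is at most $1/4$.
\end{thm}

\begin{pf}
1) \emph{Parameters.} Put $\mu=\min\{2^{-169},24^{-2/\nu}\}$, $P_\nu=1/\mu$ and $m=\lfloor\mu R^2\rfloor$. Let $s_0=\lfloor n/m\rfloor$, so that $s_0\ge2^{168}n/R^2$. Let $c_1=0$. For $k=1,2,\dots$, as long as $s_{k-1}\ge2^{168}$, define
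\[
c_{k+1}=s_{k-1}^{-1/8},\qquad s_k=\lceil\sigma(1/c_{k+1})\rceil\le2s_{k-1}^{1/8}.
\]
Let $K-1\ge1$ be the first index with $s_{K-1}<2^{168}$, and put $s_K=1$. For $1\le k<K$ we have $s_{k-1}\ge2^8s_k$, $c_k\le c_{k+1}/2$ and $c_{k+1}\le1/4$.

Let $l$ be the least integer with $(1-\nu)^l\le1/8$. By \eqref{eq:sigma}, $l+1$ applications of $\sigma$ take $s_{k-1}$ to at most $s_k$, and $3l$ applications take $s_{K-1}$ to at most $2$. Hence
\begin{equation}\label{eq:DK}
D\le(4l+1)(K-1).
\end{equation}
Finally, put $a_i=s_i^{-2/3}/32$ for $0\le i<K$ and $a_K=1-\sum_{i<K}a_i$. Then
\begin{equation}\label{eq:a}
\sum_{i<K}a_i\sqrt{s_i}=\frac1{32}\sum_{i<K}s_i^{-1/6}\le\frac1{16},
\end{equation}
and in particular $a_K>0$.

2) \emph{The instance.} We use unit capacities for now and rescale in step 6. Link $j$ serves its own group $S_{j,0}$ of $s_0$ users. Leftover users are attached to the first link and do not affect the utility. Feasible points have norm at most $\sqrt m$.

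Independently for each $j$, let $S_{j,k}$ be a uniformly random $s_k$-element subset of $S_{j,k-1}$, for $k=1,\dots,K$. Let $\zeta_{j,k}$ be independent and uniform on $[0,c_2/8]$. Define
\begin{gather*}
\ell_{j,k}(x)=c_k+\zeta_{j,k}+\sum_{i=0}^Ka_i\,x(S_{j,\min\{i,k\}}),\\
V(x)=\min\Bigl\{1,\ \min_{j\le m,\ 1\le k\le K}\ell_{j,k}(x)\Bigr\}.
\end{gather*}
We call the functions $\ell_{j,k}$ and the constant $1$ \emph{pieces}. The function $V$ is concave and nondecreasing, and $0\le V\le1$ on $\R^n_+$. It equals $1$ at the feasible point that gives rate $1$ to the user in each $S_{j,K}$.

We claim that $V$ has modulus $6\omega$. Let $V_k$ be the minimum of $1$ and all $\ell_{j,k'}$ with $k'\ge k$. By \eqref{eq:a} it is $2\sqrt{s_k}$-Lipschitz. The groups are nested, so $\ell_{j,k'}\ge\ell_{j,k}-2c_k$ on $\R^n_+$ for $k'<k$. Thus $V_k-2c_k\le V\le V_k$, and for $t=\|x-y\|$,
\[
|V(x)-V(y)|\le2c_k+2\sqrt{s_k}\,t\qquad\text{for every }k.
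\]
For $0<t\le1$ take the largest $k$ with $c_k\le t$. If $k<K$, then $t<c_{k+1}$, so
\[
\sqrt{s_k}\le2\sigma(1/c_{k+1})=2\omega(c_{k+1})/c_{k+1}\le2\omega(t)/t.
\]
If $k=K$, then $\sqrt{s_k}=1\le\omega(t)/t$. Since $t\le\omega(t)$, the claim follows. For $t>1$ it is trivial.

3) \emph{Smoothing and a stronger oracle.} Let $T=\lfloor m(K-1)/8\rfloor$. Choose $\xi\in(0,c_2/8]$ so small that $16T(mK)^2\xi/c_2\le1/8$. All pieces are $L$-Lipschitz with $L=2\sqrt{s_1}$. Let $W(x)=\E_zV(x+z)$, where $z$ has a smooth density supported in $\{z\ge0:\|z\|\le\xi/(4L)\}$. Then $W$ is smooth, concave and nondecreasing, has modulus $6\omega$, and satisfies $V\le W\le\min\{1,V+\xi\}$.

A piece is \emph{exposed} at $x$ if its value there is at most $V(x)+\xi$. Within distance $\xi/(2L)$ of $x$, the function $V$ is the minimum of the pieces exposed at $x$. So these pieces determine $W$ near $x$, and we let the oracle return all of them, with their labels.

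Fix the random bits of the method, and let it act arbitrarily on histories where it is undefined. Let $x^1,\dots,x^T$ be its queries and $x^{T+1}$ its output. For a set $\mathcal D$ of nonconstant pieces, the \emph{$\mathcal D$-free run} is the run with these pieces deleted from the minimum. If no piece of $\mathcal D$ is exposed at $x^1,\dots,x^{t-1}$, the two runs have the same first $t$ points, and the two minima agree at the first $t-1$ of them.

4) \emph{A query exposes at most one new piece.} Suppose that two nonconstant pieces $\ell,\ell'$ are both first exposed at $x^t$. Then $|\ell(x^t)-\ell'(x^t)|\le\xi$, and $x^t$ is the $t$-th point of the $\{\ell,\ell'\}$-free run. That run does not depend on the perturbation $\zeta$ of $\ell$. So this event has probability at most $16\xi/c_2$. By the choice of $\xi$, with probability at least $7/8$ at most $T$ nonconstant pieces are exposed by the $T$ queries.

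5) \emph{Levels are rarely skipped.} Fix $j$ and $1\le k<K$, and put $\Sigma(x)=\sum_{i<k}a_ix(S_{j,i})$. Call $x$ \emph{deep} for $(j,k)$ if
\begin{equation}\label{eq:deep}
V(x)+\xi\ge c_{k+1}+\Sigma(x).
\end{equation}
For $k'>k$ we have $\ell_{j,k'}\ge c_{k+1}+\Sigma$, so these pieces are exposed only at deep points. Let $E_{j,k}$ be the event that one of $x^1,\dots,x^{T+1}$ is deep, but $\ell_{j,k}$ is not exposed at any of the $T$ queries. We show that its probability is at most $1/64$.

Let $\mathcal D=\{\ell_{j,k'}:k'\ge k\}$, and let $V'\ge V$ be the minimum of the remaining pieces. Let $x'$ be the first point of the $\mathcal D$-free run that satisfies \eqref{eq:deep} with $V'$ in place of $V$. Put $x'=0$ if there is none. On $E_{j,k}$, no piece of $\mathcal D$ is exposed before the first deep point, so this point equals $x'$. There $\ell_{j,k}(x')\ge V(x')$ and \eqref{eq:deep} give
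\[
x'(S_{j,k})\ge c_{k+1}-c_k-c_2/8-\xi\ge c_{k+1}/4 .
\]
On the other hand, $V'\le1$ gives $\Sigma(x')\le1$, so $x'(S_{j,k-1})\le32s_{k-1}^{2/3}$. The point $x'$ is determined by $S_{j,0},\dots,S_{j,k-1}$, the groups of the other links and the perturbations. Given these, $S_{j,k}$ is still uniform, and the mean of $x'(S_{j,k})$ is at most $32s_ks_{k-1}^{-1/3}$. By Markov's inequality,
\[
\Pr(E_{j,k})\le\frac{128\,s_k}{c_{k+1}\,s_{k-1}^{1/3}}\le256\,s_{k-1}^{-1/12}\le\frac1{64}.
\]

6) \emph{Counting.} Suppose that some $x=x^t$ has $\|x\|\le3\sqrt m$ and $W(x)\ge3/4$. Then $V(x)\ge1/2$. At least $m/4$ links have $\|x_{S_{j,0}}\|\le4$. For these links $\Sigma(x)\le1/4$ by \eqref{eq:a}, so $x$ is deep for $(j,k)$ for all $k<K$.

If at most $T$ nonconstant pieces are exposed, then at least $m(K-1)/8$ of the events $E_{j,k}$ occur. By step 5 and Markov's inequality, this has probability at most $1/8$. Together with step 4, such a point $x^t$ exists with probability at most $1/4$.

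Now give every link the capacity $b=R/\sqrt m\ge24^{1/\nu}$, and put $U(x)=4W(x/b)$. By \eqref{eq:reg}, $24\,\omega(t/b)\le\omega(t)$, so $U$ is admissible. Also $U^*=4$. A good point therefore has $\|x/b\|\le3\sqrt m$ and $W(x/b)\ge3/4$. Finally, $m\ge\mu R^2/2$ and \eqref{eq:DK} give $m(K-1)/8\ge\alpha_\nu R^2D$ for a suitable $\alpha_\nu$.
\end{pf}

Theorems~\ref{th:upper} and~\ref{th:lower} together determine the complexity.

\begin{cor}\label{cor:main}
For every modulus and $n\ge(R/\delta)^2\ge P_\nu$,
\[
\mathcal N=\Theta_\nu\bigl((R/\delta)^2D\bigr).
\]
\end{cor}

For $\omega(t)=Mt$ we have $\sigma\equiv1$ and $D=1$, which is the classical result. For $\omega(t)=Mt^\nu$ we have $\sigma(r)=r^{1-\nu}$, and we obtain the following.

\begin{cor}\label{cor:holder}
Let $\omega(t)=Mt^\nu$ and $P=(MR^\nu/\varepsilon)^{2/\nu}$. If $n\ge P\ge P_\nu$, then
\[
\mathcal N=\Theta_\nu\bigl(P\,\ln\ln(16+n/P)\bigr).
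\]
\end{cor}

\begin{cor}\label{cor:free}
Fix a modulus $\omega$ and $R,\varepsilon$ with $(R/\delta)^2\ge P_\nu$. Then $\mathcal N$ stays bounded as $n\to\infty$ if and only if $\sup_{t>0}\omega(t)/t<\infty$. For $\omega(t)=t\ln(e^2+1/t)$, it has the order of the iterated logarithm $\log^*n$.
\end{cor}

\begin{pf}
If $\omega(t)/t$ is bounded, then $\sigma$ is bounded, and so is $D$. Otherwise every iterate of $\sigma$ tends to infinity, so $D\to\infty$. For the last modulus, $\sigma(r)$ has the order $\ln r$ for large $r$.
\end{pf}

Let us compare this with the H\"older corollary in Section~3.1 of \cite{ivanova}. Their first algorithm starts at $0$ and makes $N$ steps of length at most $s$, with $(N-1)s^2\le R^2$. Until it reaches a productive point with $U\ge U^*-\varepsilon$, each step increases $\|x-x^*\|^2$ by at most $s^2$. So the first such point has norm at most $3R$ and is good. Hence Theorem~\ref{th:lower} applies to that algorithm, and the corollary cannot hold.

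Two steps of its derivation fail. The inequality $a^\nu\le\xi^{-(1-\nu)/(1+\nu)}a^2/2+\xi$ is false for $a=(3\xi)^{1/\nu}$ and small $\xi$. Also, the hyperplane lemma does not hold for functions defined only on the orthant. Take $U=\sqrt{x_1}+\sqrt{x_2}$ with the constraints $x_1\le\xi$ and $x_2\le4$. At $y=(\xi,1)$, the hyperplane through $y$ orthogonal to $\nabla U(y)$ passes within $3\sqrt\xi$ of $x^*$, although $U^*-U(y)=1$.

\subsection{Modification for separable utility functions}

In the usual NUM model $U(x)=\sum_iu_i(x_i)$, and one call gives information about every user at once. We show that the factor $\log\log n$ remains. Each user now has a hidden scale, and finding it is a binary search over its logarithm. The nested intervals below resemble the one-dimensional lower bound of \cite{ny}.

Put $\beta=8+8/\min\{\nu,1-\nu\}$. For $\Lambda_0\ge64$ let $\Lambda_K=\Lambda_0^{\beta^K}$.

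\begin{lem}\label{lem:family}
For every $K\ge0$ there is a family $\mathcal F_K$ of $2^K$ concave nondecreasing functions $\phi:\R_+\to\R_+$, with scales $w_\phi\in[1,\Lambda_K]$, such that:
\begin{itemize}
\item[(a)] any two scales differ by a factor of at least $\Lambda_0$;
\item[(b)] $\phi(w_\phi)\ge w_\phi^2$ and $\phi(t)\le(2-2^{-K})w_\phi^{2-\nu}t^\nu$ for all $t$;
\item[(c)] for some $p,q\in[1,\Lambda_K]$, every $\phi$ equals $pt$ for $t\le1/\Lambda_K$ and equals $q$ for $t\ge\Lambda_K$;
\item[(d)] a deterministic strategy with $T$ local queries has at most $\sum_{i\le T}\binom Ki$ different transcripts on $\mathcal F_K$.
\end{itemize}
\end{lem}

\begin{pf}
For $K=0$ take $\min\{t,1\}$, with scale $1$. Given $\mathcal F_K$, write $\Lambda=\Lambda_K$, $\lambda=\Lambda^3$ and $\xi=\Lambda^{8-\beta}/2$. Each $\phi\in\mathcal F_K$ produces two functions,
\begin{align*}
\phi^+(t)&=\lambda^2\phi(t/\lambda),\\
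\phi^-(t)&=\min\{\lambda pt,\ \phi(t)+\xi(1+t),\ \lambda^2q\},
\end{align*}
with scales $\lambda w_\phi$ and $w_\phi$ respectively. Property (a) is clear, and so is (b) for $\phi^+$.

Since $\phi(t)\le\min\{pt,q\}$, we have
\[
0\le\phi^-(t)-\phi(t)\le\min\{\Lambda^4t,\ \xi(1+t),\ \Lambda^7\}.
\]
For $t\le1$ this is at most $\Lambda^4(2\xi)^{1-\nu}t^\nu$. For $t\ge1$ it is at most $\Lambda^7(2\xi)^\nu t^\nu$. Both are at most $t^\nu/\Lambda\le2^{-K-1}t^\nu$, which gives (b) for $\phi^-$.

All new functions equal $\lambda pt$ for $t\le\xi/\Lambda^4$ and equal $\lambda^2q$ for $t\ge\Lambda^7/\xi$. This gives (c) with $\Lambda_{K+1}=\Lambda^\beta$.

A query to $\phi^+$ or $\phi^-$ can be simulated by one query to $\phi$. The answer for $\phi^-$ does not depend on $\phi$ when $t>\Lambda$, and the answer for $\phi^+$ does not depend on $\phi$ when $t<\Lambda^2$. So the first query is wasted on one half of the family. The largest number $Q(K,T)$ of transcripts therefore satisfies
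\[
Q(K+1,T)\le Q(K,T)+Q(K,T-1),
\]
with $Q(0,T)=Q(K,0)=1$. This proves (d).
\end{pf}

\begin{thm}\label{th:sep}
Let $\omega(t)=Mt^\nu$ and $\varepsilon=MR^\nu/16$. There are $\alpha'_\nu,n_\nu>0$ such that the following holds for $n\ge n_\nu$. There are a network with $2^n-1$ links and $X\subset\{\|x\|\le R\}$, and a distribution of separable admissible utilities, on which every randomized method with at most $\alpha'_\nu\ln\ln n$ calls outputs a good point with probability less than $1/2$. This holds even if a call returns the germ of every $u_i$ at $x_i$.
\end{thm}

\begin{pf}
1) \emph{The instance.} Let $\Lambda_0$ be a large constant depending on $\nu$, and let $K$ be the largest integer with $\Lambda_K^4\le n$. Then $K=\Theta_\nu(\ln\ln n)$. Draw the functions $u_i$ independently from $\mathcal F_K$, with probabilities
\[
\pi_\phi=w_\phi^{-2}/Z,\qquad Z=\sum_\phi w_\phi^{-2}\le2 .
\]
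Let $w\in\R^n$ be the vector of the users' scales, and let $S=n2^K/Z=\E\|w\|^2$. Let $G$ be the event that each $\phi$ is drawn between $n\pi_\phi/2$ and $2n\pi_\phi$ times. By Chebyshev's inequality, $G$ fails with probability at most $\sum_\phi4/(n\pi_\phi)\le8\Lambda_K^3/n\le1/8$.

Let $\bar w$ be the nonincreasing list with $\lfloor2n\pi_\phi\rfloor$ copies of each $w_\phi$. It has at least $n$ entries. For every nonempty set $A$ of users create a link, used by exactly these users, whose capacity is the sum of the first $|A|$ entries of $\bar w$. If $x\in X$ is sorted in nonincreasing order, summation by parts gives $\|x\|^2\le\sum_ix_i\bar w_i$. Hence $\|x\|\le\|\bar w\|\le\sqrt{2S}$. By rescaling, it suffices to treat $R=\sqrt{2S}$ and $M=2R^{2-\nu}$, so that $\varepsilon=S/4$.

On $G$, the vector $w$ is feasible and $S/2\le\|w\|^2\le R^2$. So $U^*\ge S/2$ by (b). Concavity gives $|\phi(t)-\phi(t')|\le\phi(|t-t'|)$. With (b) and H\"older's inequality, for every set $A$ of users,
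\begin{equation}\label{eq:hol}
\sum_{i\in A}|u_i(x_i)-u_i(y_i)|\le2\|w_A\|^{2-\nu}\|(x-y)_A\|^\nu .
\end{equation}
Thus $U$ is admissible on $G$. The hard distribution is the one conditioned on $G$, but in step 2 we work without conditioning.

2) \emph{What the method learns.} Fix the random bits, and let the method make $T\le K/4$ calls. Replace its output $\hat x$ by $0$ if $\|\hat x\|>3R$. Fix a user $i$ and the functions of all other users. The transcripts then split $\mathcal F_K$ into classes, and $\hat x_i$ is constant on each class. By (d) and Hoeffding's inequality, there are at most $2^Ke^{-K/8}$ classes.

Let $A$ be the set of users whose function has the smallest scale in its class. Since $\pi_\phi w_\phi^2=1/Z$,
\[
\E\|w_A\|^2\le Se^{-K/8}.
\]
By (a), the other functions of a class together have at most $2\Lambda_0^{-2}$ times the probability of the one with the smallest scale. Therefore
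\[
\E\|\hat x_{A^c}\|^2\le2\Lambda_0^{-2}\,\E\|\hat x\|^2\le36S/\Lambda_0^2 .
\]

3) \emph{The utility of the output.} With probability at least $3/4$, neither squared norm exceeds eight times its bound. If $G$ also holds, then \eqref{eq:hol} with $y=0$ gives
\begin{align*}
U(\hat x)\le{}&2(8Se^{-K/8})^{1-\nu/2}(18S)^{\nu/2}\\
&+2(2S)^{1-\nu/2}(288S/\Lambda_0^2)^{\nu/2}.
\end{align*}
This is less than $S/4\le U^*-\varepsilon$ when $\Lambda_0$ and $K$ exceed constants depending on $\nu$. So the probability of a good output, given $G$, is at most $(1/4)/(7/8)<1/2$.
\end{pf}

By Theorem~\ref{th:upper}, $O_\nu(\ln\ln n)$ calls suffice at this accuracy. The bound of Theorem~\ref{th:sep} is therefore tight.

\section{Conclusion}

For utilities given on the orthant, and moduli satisfying \eqref{eq:reg}, a dimension-free rate at small accuracy is possible exactly in the Lipschitz case. For H\"older utilities the optimal exponent is $2/\nu$, and the unavoidable cost of a large network is a factor $\log\log n$. Algorithm~\ref{alg} attains both, and its iteration count does not depend on the number of links.

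For separable utilities we have determined the dependence on $n$ only at a fixed accuracy, and the example uses exponentially many links. The joint dependence on $n$, $m$ and $\varepsilon$ in that case remains open.

\end{document}
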